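# Identical Sensors with Costly Transmissions on One Lossy Channel: The Price of Sharing and a Random-Matrix Law in the Fine-Slot Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed number $n$ of identical linear processes report to a remote estimator over one lossy channel, and every transmission costs energy. When energy is expensive the channel is mostly idle, and Whittle's relaxation assigns no cost to sharing it. We ask what sharing really costs. For a sensor that owns a channel, let $\Theta$ be the optimal mean update period and $\kappa$ the growth rate of the error at an update. Let $\sigma$ be the standard deviation of the number of slots needed for a delivery. We assume a growth condition that covers random walks and moderately unstable scalar plants, and take the limit $\sigma\ll\Theta\ll\sigma^2$ of rare updates and fine slots. The least excess cost over dedicated channels is then asymptotic to $\frac{\pi^2}{6}n(n^2-1)\kappa\sigma^4/\Theta^3$, and an explicit policy attains it. Under every policy that attains it, the holding times, wrapped around a circle, converge in law to the eigenvalues of a Haar-distributed unitary matrix. For one-slot packets, the excess cost of the Whittle index policy, with any cut-off, is larger by a factor of order at least $\Theta/\sigma$.

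**Index Terms:** Kalman filtering; sensor scheduling; lossy network; index policy; circular unitary ensemble.

## I. INTRODUCTION

A wireless sensor must trade estimation accuracy against energy. For one process on a lossy channel, the best rule is to transmit once the holding time, the time since the last delivery, reaches a threshold [2]. Sensors that share a channel must also coordinate. Optimal periodic schedules have been studied for reliable channels [3], and exact stability conditions for fading channels [4].

Wu, Ding, Cheng and Shi [1] combined packet loss, limited bandwidth and transmission costs in one Markov decision process (MDP). They computed its Whittle index [5] and proposed a revised index policy that idles when no index is positive. Guarantees for such policies compare them with a relaxation as the numbers of sensors and channels grow together [6].

For identical sources on one channel, it is optimal to serve the oldest first [7], [8]. This leaves the question of when to transmit. Bedewy et al. [8], the closest work on that question, find the waiting times by dynamic programming and approximate them by a threshold rule. Their model has no transmission cost.

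We study the model of [1] when transmissions are expensive. The relaxed bandwidth constraint is then slack, and the revised index policy lets each sensor act as if it were alone until two of them want the channel together. Packet losses make the transmission times drift, so these conflicts keep recurring. How much must they cost, and how should a scheduler anticipate them?

We answer both questions for identical sensors on one channel, under a growth condition on the error and in a limit of rare updates and fine slots (Assumptions 1 and 2). There are three contributions.

(1) We find the gap between the optimal cost and the relaxation, including its constant (**Theorem 1**), and give a policy that attains it (**Theorem 3**).

(2) We show that every policy attaining this gap makes the holding times follow the circular unitary ensemble (CUE) of random matrix theory (**Theorem 2**).

(3) For one-slot packets, we show that the index policies of [1] exceed the optimal gap by an unbounded factor (**Theorem 4**). We also show that the fine-slot condition cannot be removed (**Proposition 1**).

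The continuum problem behind these results is classical. Confining a Brownian motion at quadratic cost leads to a Dirichlet ground state [9]. For impenetrable particles on a circle that state is a determinant [10], and the associated diffusion is Dyson's [11], [12]. Random-matrix statistics were observed in bus arrivals [13]. They have been modelled by conditioning on non-intersection [14], by logarithmic utilities [15], and by games with inverse-square costs [16]. Our cost contains no interaction between sensors, and the repulsion comes only from the channel constraint. What is new is the proof that the scheduling MDP, optimized over all policies, has this limit.

Section II gives the model. Section III describes optimal scheduling, Section IV treats index policies, Section V gives an example, and Section VI concludes. Proofs are in the Appendix.

*Notation:* $\mathbb N=\{0,1,\dots\}$ and $x_+=\max(x,0)$. The Laplacian is $\Delta$, the $i$th unit vector is $e_i$, and $\mathbf 1=\sum_ie_i$. A function is *shift-invariant* if $F(z+t\mathbf 1)=F(z)$ for all real $t$. We write $x\sim y$ if $x/y\to1$, and $x\asymp y$ if $x/y$ is bounded above and away from zero. Positive constants $C,c$ depend only on $n$, the constants in the assumptions, and any fixed test function.

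## II. SYSTEM SETUP AND PROBLEM FORMULATION

### A. System Setup

*Processes and sensors.* There are $n\ge2$ independent copies of
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Hx_k+v_k,$$
with white Gaussian noises and $\operatorname{Cov}w_k=Q\neq0$. Each sensor runs a steady-state Kalman filter with error covariance $\overline P$. Put $h(X)=AXA^\top+Q$.

*Channel.* An attempt occupies the channel for $\ell$ slots and costs $c_c$. It succeeds with probability $\lambda$, independently of the past, and its outcome is known when it ends. The case $\ell=1$ is the MDP of [1] with one channel. Longer packets, as in [17], let us also treat a fixed loss rate.

*Remote estimator.* The holding time $\tau_k^{(i)}$ counts the slots since the end of sensor $i$'s last successful attempt, and $\tau_0^{(i)}=0$. The estimation error and its increment are
$$c_e(\tau)=\operatorname{Tr}h^{\tau+\ell-1}(\overline P),\qquad d(\tau)=c_e(\tau+1)-c_e(\tau).$$

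A delivery uses $B=\ell G$ slots of channel time, where $G\ge1$ is geometric with parameter $\lambda$. The mean of $B$ is $\mu=\ell/\lambda$, and its standard deviation is $\sigma=\mu\sqrt{1-\lambda}$.

### B. Problem Formulation

A policy $\gamma$ may use all past actions and outcomes, and may randomize. Let $a_k$ indicate that an attempt starts in slot $k$.

**Problem 1.** Minimize
$$J(\gamma)=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\Big[\sum_{i=1}^nc_e(\tau^{(i)}_k)+c_ca_k\Big].$$

We consider a sequence of such problems with $n$ fixed.

**Assumption 1.** There are fixed $K\ge1$, $\alpha\in[0,1)$ and $\bar\lambda<1$ such that $\lambda\le\bar\lambda$, $d>0$, and for all $\tau,\tau'\in\mathbb N$,
$$\Big|\log\frac{d(\tau')}{d(\tau)}\Big|\le\frac{K|\tau'-\tau|}{\mu},\qquad \frac{d(\tau')}{d(\tau)}\le Ke^{\alpha(\tau'-\tau)_+/\mu}.$$

We have $d(\tau)=\operatorname{Tr}(A^\tau M(A^\top)^\tau)$ for some $M\succeq0$. The conditions on $d$ therefore hold whenever the singular values of $A$ lie in $[1,e^{\alpha/(2\mu)}]$. This includes random walks. For $\ell=1$ it includes scalar plants with $1\le A^2\le e^{\alpha\lambda}$, which is the stability condition $A^2(1-\lambda)<1$ with a margin.

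A sensor that owns a channel has optimal cost
$$J_1=\min_{s\in\mathbb N}\frac{\mathbb E\sum_{\tau<s+B}c_e(\tau)+c_c/\lambda}{s+\mu}$$
(see [1], or (6) below with $n=1$). Let $\theta$ be the largest minimizing threshold, and define
$$\Theta=\theta+\mu,\qquad \kappa=\mathbb E\,d(\theta+B),\qquad L=\Theta/\sigma .$$

**Assumption 2.** Along the sequence, $L\to\infty$ and $L/\sigma\to0$.

The first condition says that updates are rare. The second says that slots are fine enough to implement timing corrections of size $\sigma^2/\Theta$.

Once $n\mu\le\Theta$, Whittle's relaxation has value $nJ_1$. We define the *price of sharing* by
$$D(\gamma)=J(\gamma)-nJ_1,\qquad D^\star=\inf_\gamma D(\gamma).$$
It is a lower-order part of the total cost, but it is the only part that coordination can reduce.

## III. STRUCTURAL PROPERTIES OF OPTIMAL SCHEDULING

### A. The Price of Sharing

A policy is *oldest-first* if each attempt goes to a sensor of largest holding time, with ties broken by index. Deliveries then occur in *rounds*, in the order $1,\dots,n$. The following reduction is known [7], [8].

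**Lemma 1.** *Every policy $\gamma$ can be coupled with an oldest-first policy $\gamma'$ that has the same attempt times and outcomes, and whose sorted holding times are never larger. In particular $J(\gamma')\le J(\gamma)$.*

Put $E_n=\pi^2n(n^2-1)/6$.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$D^\star\sim E_n\,\frac{\kappa\sigma^4}{\Theta^3}.$$

To interpret this, place the delivery times on a circle of length $\Theta$. In each round, losses move each point by an amount of variance $\sigma^2$. The scheduler can move a point by $k$ slots at a cost of about $\kappa k^2/2$, and the points cannot pass each other. The constant $E_n$ is the ground-state energy of $n$ impenetrable particles on a circle of length one [10].

### B. Distribution of the Holding Times

The CUE is the law $\nu$ on $(\mathbb R/\mathbb Z)^n$ with density
$$\frac1{n!}\prod_{i<j}\big|e^{2\pi\mathrm iz_i}-e^{2\pi\mathrm iz_j}\big|^2 .$$
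It describes the eigenvalues $e^{2\pi\mathrm iz_j}$ of a Haar-distributed unitary matrix. Write $\tau_k$ for the vector of holding times.

**Theorem 2.** *Under Assumptions 1 and 2, take any policies with $D(\gamma)\sim D^\star$. For every continuous symmetric $f$ on $(\mathbb R/\mathbb Z)^n$,*
$$\limsup_{T\to\infty}\Big|\frac1T\sum_{k<T}\mathbb Ef(\tau_k/\Theta)-\int f\,d\nu\Big|\longrightarrow0. \tag{1}$$

The limit does not depend on the plant, the loss rate or the energy cost. In particular, holding the sensors at equal spacing, the aim of desynchronization protocols [18], does not attain $D^\star$.

### C. A Policy That Attains the Price

Define
$$\rho(z)=\min\{z_2-z_1,\dots,z_n-z_{n-1},z_1+1-z_n\},\qquad \mathcal A=\{z\in\mathbb R^n:\rho(z)>0\}.$$
On $\mathcal A$ let
$$V(z)=-\sum_{i<j}\log\sin\pi(z_j-z_i),\qquad \beta(z)=1+\eta\,(2+V(z)),$$
where $\eta=(\log L)^{-1/2}+L/\sigma\to0$. Call a round *good* if all its deliveries have $B\le\sigma L^{1/4}$ and it ends with $\rho(-\tau/\Theta)\ge L^{-1/2}$.

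**Algorithm 1 (cotangent policy).** Serve the sensors in cyclic order. A sensor that starts to transmit continues until it succeeds. Begin with a restart.

1. *Restart.* Run one round without idling. Then run one round that idles for $\lfloor\theta/n\rfloor$ slots before each sensor. If the second round is good, go to step 2. Otherwise restart.
2. *Regular round.* At the start of the round set $z=-\tau/\Theta$. In its turn, sensor $i$ waits until its holding time is at least the integer nearest to
$$\theta+\beta(z)\,\frac{\pi\sigma^2}{\Theta}\sum_{j\ne i}\cot\pi(z_i-z_j).$$
If the round is good, repeat step 2. Otherwise restart.

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 has $D\le(E_n+o(1))\kappa\sigma^4/\Theta^3$.*

The policy needs $O(n^2)$ operations per round. The fraction of rounds spent in restarts decays faster than any power of $L$.

## IV. INDEX-BASED HEURISTICS

Let $\ell=1$. Denote by $\gamma_\vartheta$ the policy that schedules the oldest sensor whenever its holding time is at least $\vartheta$. The Whittle index increases with the holding time, so an index policy with any cut-off has this form. The original index policy, maximum-error-first and maximum-delay-first all equal $\gamma_0$. The revised index policy of [1] is $\gamma_\theta$.

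**Theorem 4.** *Let $\ell=1$ and let Assumptions 1 and 2 hold. Then*
$$\inf_\vartheta D(\gamma_\vartheta)\asymp D(\gamma_\theta)\asymp\frac{\kappa\sigma^3}{\Theta^2}\asymp L\,D^\star .$$
*If $A=I$, then $D(\gamma_\theta)\sim n(n-1)\kappa\sigma^3/\Theta^2$. Under $\gamma_\theta$, (1) holds with $\nu$ replaced by the law of $n$ independent uniform points.*

With coarse slots the picture changes. Define
$$\Gamma(x)=\sum_{\tau<x}(c_e(\tau)-J_1)+\frac{c_c}\lambda,\qquad \Phi(s)=\mathbb E\,\Gamma(s+B).$$
Thus $\Phi(s)\ge0$ is the excess cost per cycle of threshold $s$, and $\Phi(\theta)=0$.

**Proposition 1.** *Let $\ell=1$, let $\lambda$ be fixed, let Assumption 1 hold, and let $\Theta\to\infty$. If $\Phi(\theta\pm1)/\kappa$ stay bounded away from zero, then $D^\star\asymp D(\gamma_\theta)\asymp\kappa/\Theta^2$.*

The last hypothesis keeps $c_c$ away from the values at which two thresholds tie.

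## V. EXAMPLE

Take two random walks, so $A=I$, and put $q=\operatorname{Tr}Q$. Then $\kappa=q$ and $\Theta\sim\sqrt{2c_c/(\lambda q)}$. For $\ell=1$, Assumption 2 reads $\lambda^{-1}\ll c_c/q\ll\lambda^{-3}$. For fixed $\lambda$, it reads $\ell^2\ll c_c/q\ll\ell^4$.

In both cases $D^\star\sim\pi^2q\sigma^4/\Theta^3$. In the first, the revised index policy pays $2L/\pi^2$ times as much, to leading order.

Under optimal scheduling, $(\tau^{(1)}-\tau^{(2)})/\Theta$ modulo one, with a random sign, has limiting density $2\sin^2\pi y$. The two sensors are thus within a tenth of a period of each other about $1.3\%$ of the time. Under the revised index policy the limit is $20\%$.

## VI. CONCLUSION

For identical sensors on one lossy channel, with rare updates and fine slots, we determined the price of sharing and the law of the holding times under every policy that attains it. An index policy reacts only when a conflict occurs, whereas the cotangent policy prevents conflicts through small corrections made many rounds earlier. We have not treated several pooled channels, unequal sensors, or a number of sensors that grows with $L$.

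## REFERENCES

[1] S. Wu, K. Ding, P. Cheng, L. Shi, "Optimal scheduling of multiple sensors over lossy and bandwidth limited channels," arXiv:1804.05618.

[2] A. S. Leong, S. Dey, D. E. Quevedo, "Sensor scheduling in variance based event triggered estimation with packet drops," *IEEE Trans. Autom. Control*, 2017.

[3] D. Han, J. Wu, H. Zhang, L. Shi, "Optimal sensor scheduling for multiple linear dynamical systems," *Automatica*, 2017.

[4] W. Liu, D. E. Quevedo, K. H. Johansson, B. Vucetic, Y. Li, "Stability conditions for remote state estimation of multiple systems over multiple Markov fading channels," arXiv:2104.04181.

[5] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, 1988.

[6] R. R. Weber, G. Weiss, "On an index policy for restless bandits," *J. Appl. Probab.*, 1990.

[7] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, 2018.

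[8] A. M. Bedewy, Y. Sun, S. Kompella, N. B. Shroff, "Optimal sampling and scheduling for timely status updates in multi-source networks," arXiv:2001.09863.

[9] J.-M. Lasry, P.-L. Lions, "Nonlinear elliptic equations with singular boundary conditions and stochastic control with state constraints," *Math. Ann.*, 1989.

[10] M. Girardeau, "Relationship between systems of impenetrable bosons and fermions in one dimension," *J. Math. Phys.*, 1960.

[11] F. J. Dyson, "A Brownian-motion model for the eigenvalues of a random matrix," *J. Math. Phys.*, 1962.

[12] D. G. Hobson, W. Werner, "Non-colliding Brownian motions on the circle," *Bull. London Math. Soc.*, 1996.

[13] M. Krbálek, P. Šeba, "The statistical properties of the city transport in Cuernavaca (Mexico) and random matrix ensembles," *J. Phys. A*, 2000.

[14] J. Baik, A. Borodin, P. Deift, T. Suidan, "A model for the bus system in Cuernavaca (Mexico)," *J. Phys. A*, 2006.

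[15] P. Warchoł, "Buses of Cuernavaca: An agent-based model for universal random matrix behavior minimizing mutual information," arXiv:1709.10104.

[16] R. Carmona, M. Cerenzia, A. Z. Palmer, "The Dyson and Coulomb games," arXiv:1808.02464.

[17] S. Wu, X. Ren, S. Dey, L. Shi, "Optimal scheduling of multiple sensors with packet length constraint," arXiv:1611.08055.

[18] J. Degesys, I. Rose, A. Patel, R. Nagpal, "DESYNC: Self-organizing desynchronization and TDMA on wireless sensor networks," *Proc. IPSN*, 2007.

## APPENDIX

Estimates are asserted for systems far enough along the sequence. The terms $O(\sqrt T)$ and $o(T)$ refer to a fixed system. In $o(1)$, the horizon $T$ tends to infinity first, and the limit along the sequence is taken afterwards.

### A. Proof of Lemma 1

The outcomes of successive attempts are i.i.d., whichever sensors make them. So $\gamma'$ can simulate $\gamma$ and give each attempt to the oldest sensor. Count time $0$ as one delivery by each sensor. Under $\gamma'$, the $j$th smallest holding time is the time since the $j$th most recent delivery. Under $\gamma$ it is at least that. Finally, $c_e$ is increasing. ∎

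### B. Preliminaries

We use throughout that
$$\Pr(B>t\mu)\le e^{1-t},\qquad \sigma\le\mu\le C\sigma. \tag{2}$$
For $\theta+\sigma u\in\mathbb N$, put $\phi(u)=\Phi(\theta+\sigma u)/(\kappa\sigma^2)$. The functions $\Gamma$, $\Phi$ and $\phi$ are convex on their lattices.

**Lemma 2.** *Under Assumption 1:*

(a) $\frac12e^{-K|u|}|u|(|u|-1/\sigma)\le\phi(u)\le\frac12e^{K|u|}|u|(|u|+1/\sigma)$.

(b) $\phi(u)\le Ku^2e^{\alpha\sigma u_+/\mu}$.

(c) *If Assumption 2 also holds, then for fixed $M\geq1$, uniformly in $u$ and $|v|\le M$,*
$$\phi(u)+vu/L\ge-(v^2/2+o(1))/L^2 .$$

*Proof.* The second difference of $\Phi$ centred at $s$ is $\mathbb E\,d(s-1+B)$. Hence $0\le\Phi(\theta\pm1)\le\mathbb E\,d(\theta-1+B)$. For $k\ge1$, the value $\Phi(\theta\pm k)$ is $k\Phi(\theta\pm1)$ plus $k(k-1)/2$ second differences. Each of these is $\mathbb E\,d(\theta+j+B)$ with $j$ between $-1$ and $\pm k$. Comparing them with $\kappa$ by Assumption 1 gives (a) and (b).

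For $|u|\le(4M+1)/L$, part (a) and $1/\sigma=o(1/L)$ give $\phi(u)\ge u^2/2-o(L^{-2})$. This proves (c) in that range. It also gives $\phi(u)\ge M|u|/L$ at the lattice points with $4M\le L|u|\le4M+1$. Convexity extends this inequality to all larger $|u|$. ∎

Next define
$$\mathcal HF=\tfrac12\Delta F-\tfrac12|\nabla F|^2 .$$
Let $b^0_p=p-(n+1)/2$. For strictly increasing $b\in b^0+\mathbb Z^n$, put $\Psi_b(z)=\det(e^{2\pi\mathrm ib_pz_q})_{p,q}$. Then $-\frac12\Delta\Psi_b=2\pi^2|b|^2\Psi_b$. This eigenvalue is smallest only at $b^0$, where it equals $E_n$.

By the Vandermonde formula, $\Psi_{b^0}$ is a constant multiple of $e^{-V}$ on $\mathcal A$. Hence, on $\mathcal A$,
$$\mathcal HV=E_n. \tag{3}$$
The Schur functions $s_b=\Psi_b/\Psi_{b^0}$ span the symmetric trigonometric polynomials. For $b\ne b^0$, orthogonality of the determinants gives $\int s_b\,d\nu=0$, and the product rule gives
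$$\tfrac12\Delta s_b-\nabla V\cdot\nabla s_b=-\Lambda_bs_b,\qquad \Lambda_b=2\pi^2|b|^2-E_n>0. \tag{4}$$

### C. Proof of Theorem 1

The upper bound is Theorem 3. For the lower bound, by Lemma 1, it suffices to consider oldest-first policies for which $\mathcal E=D(\gamma)\Theta^3/(\kappa\sigma^4)$ is bounded.

*Step 1: accounting by deliveries.* Let $\mathcal C_T$ be the expected cost of the first $T$ slots. Since $\mathcal C_T=O(T)$, some slot $T'\in[T-\sqrt T,T]$ has expected error $O(\sqrt T)$. From $T'$ on, finish the current round without idling. Say this is round $N$ and it ends at time $T^+$. Then $N\le T$ is a stopping time, and $T^+-T'$ is dominated by a sum of $n$ fresh copies of $B$.

Assumption 1 gives
$$c_e(\tau)\ge\tau d(0)/K,\qquad c_e(\tau+k)\le(c_e(\tau)+d(0))(1+Kke^{\alpha k/\mu}).$$
By (2), the added cost and the holding times at $T^+$ therefore have mean $O(\sqrt T)$.

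Let $t_j$ be the time of the $j$th delivery, with $t_j=0$ for $j\le0$. Let $B_j$ be the channel time it uses. The $B_j$ are i.i.d. Define $U_j$, $\zeta_j$ and $\xi_j$ by
$$X_j:=t_j-t_{j-n}=\theta+\sigma U_j+B_j,\qquad \zeta_j=\frac{B_j-\mu}\sigma,\qquad \xi_j=U_j+\zeta_j .$$
Thus $X_j=\Theta+\sigma\xi_j$. Let $\mathcal F_j$ be generated by $B_1,\dots,B_j$ and the policy's random seed. Sums over $j$ run over $1\le j\le nN$.

A policy may pause between failed attempts, but idle time only accumulates. So, given $\mathcal F_{j-1}$, the integer $s=\theta+\sigma U_j\ge0$ is a nondecreasing function of $B=B_j$. For a conditionally independent copy $(s',B')$, convexity gives
$$\Gamma(s+B)+\Gamma(s'+B')\ge\Gamma(s+B')+\Gamma(s'+B).$$
Taking expectations,
$$\mathbb E[\Gamma(X_j)\mid\mathcal F_{j-1}]\ge\kappa\sigma^2\,\mathbb E[\phi(U_j)\mid\mathcal F_{j-1}]. \tag{5}$$

The expected cost up to $T^+$, minus $nJ_1\mathbb ET^+$, equals $\mathbb E\sum_j\Gamma(X_j)$ plus the contribution of the unfinished cycles. That contribution is bounded below because $c_e\to\infty$. Hence
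$$\kappa\sigma^2\,\mathbb E\sum_j\phi(U_j)\le\mathcal C_T-nJ_1T+o(T)\le D(\gamma)T+o(T). \tag{6}$$
This step did not use Assumption 2.

*Step 2: counting rounds.* Lemma 2(c) with $v=\pm1$ gives $|u|\le L\phi(u)+1/L$. Since $T^+=\sum_{r=1}^NX_{nr}$, Wald's identity and (6) give
$$|\mathbb ET^+-\Theta\,\mathbb EN|\le\sigma\,\mathbb E\sum_j|U_j|\le CL^{-2}(T+\Theta\,\mathbb EN).$$
Therefore
$$\mathbb EN=(1+o(1))\frac T\Theta,\qquad \mathbb E\sum_j|\xi_j|\le\frac{CT}\Theta. \tag{7}$$

After $j$ deliveries, let $z^j_i$ be the last delivery time of sensor $i$ divided by $\Theta$, minus the number of its deliveries. If delivery $j$ belongs to sensor $i$, then $z^j=z^{j-1}+\xi_je_i/L$. Put $Z^r=z^{nr}$ and
$$[f]=\frac\Theta T\,\mathbb E\sum_{r=0}^{N-1}f(Z^r).$$
We have $Z^0=0$, and for $r\ge1$ the cyclic order gives
$$Z^r_1\le\dots\le Z^r_n\le Z^r_1+1+\xi_{nr}/L .$$
So $Z^r$ lies within $C|\xi_{nr}|/L$ of $\overline{\mathcal A}$. By (7), $[1]=1+o(1)$, and for each fixed Lipschitz $f$,
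$$f\ge0\text{ on }\overline{\mathcal A}\quad\Longrightarrow\quad[f]\ge-o(1). \tag{8}$$

*Step 3: convex test functions.* Fix a convex shift-invariant $F\in C^3(\mathbb R^n)$ with bounded derivatives of orders one to three. Put $y=z^{j-1}+\zeta_je_i/L$. By convexity and Lemma 2(c),
$$\phi(U_j)+F(z^j)\ge F(y)+\phi(U_j)+\frac{\partial_iF(y)U_j}L\ge F(y)-\frac{\frac12(\partial_iF(y))^2+o(1)}{L^2}. \tag{9}$$
The variable $\zeta_j$ is independent of $\mathcal F_{j-1}$. It has mean zero, variance one and bounded third absolute moment. Taylor's formula gives
$$L^2\,\mathbb E\big[\phi(U_j)+F(z^j)-F(z^{j-1})\mid\mathcal F_{j-1}\big]\ge\tfrac12\big(\partial_i^2F-(\partial_iF)^2\big)(z^{j-1})-o(1).$$

Sum over $j$ and multiply by $\Theta/T$. The increments of $F$ telescope, and $\mathbb E|F(Z^N)-F(0)|=O(\sqrt T)$ by shift-invariance. On the right, replace $z^{j-1}$ by the vector at the start of its round. By (7), this changes the result by $O(1/L)$. With (6) we obtain
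$$\mathcal E\ge[\mathcal HF]-o(1). \tag{10}$$

*Step 4: choice of $F$.* Fix $\delta\in(0,\frac12)$ and put $w_i=(1-\delta)z_i+\delta i/n$. For $z\in\overline{\mathcal A}$ and $i<j$, we have $w_j-w_i\in[\delta/n,1-\delta/n]$. Choose a smooth convex $g$ that equals $-\log\sin\pi y$ on this interval, has $g''\ge1$ on $[-2,2]$, and has $g''=0$ outside $[-3,3]$. Set
$$F_\delta(z)=\sum_{i<j}g(w_j-w_i).$$
By (3), $\mathcal HF_\delta=(1-\delta)^2E_n$ on $\overline{\mathcal A}$. Now (8) and (10) give $\mathcal E\ge(1-\delta)^2E_n-o(1)$. Let $\delta\to0$. ∎

### D. Proof of Theorem 2

First let the policies be oldest-first, and keep the notation above. We have $\mathcal E\to E_n$.

*Round averages.* Let $\varphi$ be the real or imaginary part of $s_b$, where $b\ne b^0$ and $\sum_pb_p=0$. Then $\varphi$ is shift-invariant. Fix a smooth shift-invariant cutoff $\chi$ that equals one on $\overline{\mathcal A}$ and vanishes when some $|w_i-w_j|\ge2$. Put
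$$F(z)=F_\delta(z)+\epsilon\,(\chi\varphi)(w).$$
Since $g''\ge1$ on $[-2,2]$, this function is convex for $|\epsilon|\le\epsilon_0$, where $\epsilon_0$ does not depend on $\delta$. On $\overline{\mathcal A}$, (3) and (4) give
$$\begin{aligned}\mathcal HF(z)&=(1-\delta)^2\Big(E_n-\epsilon\Lambda_b\varphi(w)-\frac{\epsilon^2}2|\nabla\varphi(w)|^2\Big)\\&\ge E_n-\epsilon\Lambda_b\varphi(z)-C(\delta+\epsilon^2),\end{aligned}$$
with $C$ independent of $\delta$ and $\epsilon$. Apply (8) and (10) with $\delta=\epsilon^2$ and both signs of $\epsilon$. This gives $|[\varphi]|\le C|\epsilon|+o(1)$. Hence $[\varphi]=o(1)$.

*Time averages.* For smooth periodic $f$, let $\bar f(z)=\int_0^1f(z-t\mathbf 1)\,dt$. Let $Y_r$ be the sum of $|\xi_j|$ over round $r+1$. That round lasts $\Theta+O(\sigma Y_r)$ slots. During it, $-\tau_k/\Theta$ is within $Y_r/L$ of $Z^r-(k/\Theta)\mathbf 1$ modulo one. A Riemann sum gives
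$$\sum_{k\text{ in round }r+1}f(-\tau_k/\Theta)=\Theta\bar f(Z^r)+O(1+\sigma Y_r). \tag{11}$$
By (7), the time average of $\mathbb Ef(-\tau_k/\Theta)$ is $[\bar f]+o(1)$.

If $\sum_pb_p=0$ then $\bar s_b=s_b$, and otherwise $\bar s_b=0$. So every $s_b$ with $b\ne b^0$ has time average $o(1)$, in agreement with $\int s_b\,d\nu=0$. Symmetric trigonometric polynomials are dense among continuous symmetric functions, and $\nu$ is invariant under $z\mapsto-z$. This proves (1).

*General policies.* Couple $\gamma$ with $\gamma'$ as in Lemma 1. Then $D(\gamma')\sim D^\star$, so (1) holds for $\gamma'$. It remains to show that the sorted holding times of the two policies differ in a vanishing fraction of slots.

Suppose they differ at $k\in[t_j,t_{j+1})$. Then some sensor made none of the last $n$ deliveries of $\gamma$. The largest holding time is thus at least $k-t_{j-n}$ under $\gamma$, while it equals $k-t_{j+1-n}$ under $\gamma'$. The inequalities
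$$k-t_{j-n}\ge\theta+\sigma,\qquad k-t_{j+1-n}\le\theta$$
fail in at most $(\theta+\sigma+1-X_j)_++(X_{j+1}-\theta)_+$ slots of the interval. By (7), such slots have expected fraction $O(1/L)$.

In every other slot where the sorted vectors differ, $\gamma$ pays at least $\sigma d(\theta)/K\ge c\kappa\sigma$ more than $\gamma'$. By (6), $\gamma'$ costs at least $nJ_1T-o(T)$, so the total expected extra cost is at most $D(\gamma)T+o(T)$. These slots therefore have expected fraction $O(L^{-3})$. ∎

### E. Proof of Theorem 3

*Step 1: a Lyapunov function.* Put $F=V+\eta(2V+V^2/2)$, $W=e^F$ and $a=\beta/\rho\ge1$. Then $F\ge0$ and $\nabla F=\beta\nabla V$. On $\mathcal A$, for $k=1,2,3$,
$$-\log(\pi\rho)\le V\le C\log(1/\rho),\qquad |\nabla^kF|\le Ca^k,\qquad|\nabla^kW|\le Ca^kW.$$

By (3), $|\nabla V|^2=\Delta V-2E_n\ge2\rho^{-2}-2E_n$. Since $\beta(\beta-1)\ge2\eta$,
$$\mathcal HF=\beta E_n-\tfrac12(\beta^2-\beta-\eta)|\nabla V|^2\le E_n+\tfrac12\beta(\beta-1)(3E_n-\rho^{-2}).$$
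If $\rho^{-2}\ge6E_n$, use $\beta-1\ge\eta\beta$, which holds for $\eta\le\frac12$. Otherwise $\beta-1\le C\eta$ and $a\le C$. In both cases
$$\mathcal HF\le E_n+C\eta-\eta a^2/4. \tag{12}$$

*Step 2: one regular round.* The round starts with $\rho\ge L^{-1/2}$, so $a\le CL^{1/2}\log L$. Its thresholds are $\theta+\sigma u_i$, where
$$u=-\nabla F/L+O(1/\sigma),\qquad |u|\le Ca/L\le1 .$$
Let $\mathcal G$ be the event that all its deliveries have $B\le\sigma L^{1/4}$. By (2), $\Pr(\mathcal G^c)\le Ce^{-cL^{1/4}}$.

The cyclic gaps are at least $\sigma L^{1/2}$ slots, so on $\mathcal G$ every sensor starts exactly at its threshold. Up to a shift, the new vector is $z'=z+(u+\zeta)/L$. This step has size $O(L^{-3/4})=o(1/a)$. It therefore stays in $\mathcal A$, and $a$ and $W$ change along it by bounded factors.

Put $R=a^3/L+aL/\sigma$. Lemma 2(a) and Taylor's formula give
$$\begin{aligned}
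L^2\sum_i\phi(u_i)&\le\tfrac12|\nabla F|^2+CR,\\
L^2\,\mathbb E[F(z')-F(z);\mathcal G]&\le\tfrac12\Delta F-|\nabla F|^2+CR,\\
L^2\,\mathbb E[W(z')-W(z);\mathcal G]&\le W(z)(\mathcal HF+CR).
\end{aligned}$$
Restricting to $\mathcal G$ changes the moments of $\zeta$ by $O(e^{-cL^{1/4}})$, which $R$ absorbs. The last line uses $\frac12\Delta W-\nabla F\cdot\nabla W=W\mathcal HF$.

Since $a/L=o(\eta)$ and $L/\sigma\le\eta$, we have $CR\le\eta a^2/8+C'\eta$. With (12),
$$\sum_i\phi(u_i)+\mathbb E[F(z')-F(z);\mathcal G]\le\frac{E_n+C\eta}{L^2}. \tag{13}$$
The bound on the drift of $W$ is positive only if $a\le C\eta^{-1/2}$. There $W\le\eta^{-C}\le(\log L)^C$. Hence
$$\mathbb E[W(z')-W(z);\mathcal G]\le1. \tag{14}$$

*Step 3: restarts are rare.* The round type and the holding times at the start of a round form a Markov chain. Consider the state that follows a restart whose second round has no losses. For a fixed system, it is reached from every state within four rounds with probability bounded below. So the chain regenerates. Write $\overline{\mathbb E}$ for its stationary expectation.

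Extend $F$ and $W$ by zero to the starts of restart rounds. Both are then bounded on the state space, so their stationary drifts vanish. If the second round of a restart has all $B\le\sigma L^{1/4}$, it ends with $\rho\ge1/(2n)$. Thus a restart succeeds with probability at least $\frac12$, and it raises $F$ and $W$ by at most $C$.

Suppose a regular round satisfies $\mathcal G$ but is not good. Then $\rho(z')<L^{-1/2}$, so
$$W(z')\ge e^{\eta V(z')^2/2}\ge e^{c(\log L)^{3/2}},$$
and this value is reset to zero. By (14) and the vanishing drift of $W$, such rounds have frequency at most $Ce^{-c(\log L)^{3/2}}$.

Each regular round that is not good causes at most four restart rounds on average. Let $p$ be the frequency of all rounds other than good regular ones. Including $\Pr(\mathcal G^c)$, we get
$$p\le Ce^{-c(\log L)^{3/2}} .$$

*Step 4: the cost.* By (13) and the vanishing drift of $F$, good regular rounds contribute at most $(E_n+C\eta)/L^2+Cp$ to $\overline{\mathbb E}\sum_{i=1}^n\phi(U_i)$.

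For the other rounds, we claim that every delivery satisfies
$$-\theta\le\sigma U_j\le\sigma+B_{j-1}+\dots+B_{j-2n}. \tag{15}$$
Here $s_j=\theta+\sigma U_j\geq0$ is the holding time at the first attempt. If none of deliveries $j-n+1,\dots,j$ is preceded by idling, then $s_j=B_{j-n+1}+\dots+B_{j-1}$. Otherwise let $j'$ be the last that is, so that $s_j\le s_{j'}+B_{j'}+\dots+B_{j-1}$. If $j'$ is in a regular round, $s_{j'}\le\theta+\sigma$. If it is in a restart, $s_{j'}\le\theta+B_{j'-n+1}+\dots+B_{j'-1}$. This proves (15).

Fix $r>1$ with $r\alpha<1$. By (2), (15) and Lemma 2(b), $(\overline{\mathbb E}\phi(U_j)^r)^{1/r}\le CL^2$. By Hölder's inequality, the other rounds contribute at most $CL^2p^{1-1/r}=o(L^{-2})$.

Under this policy $U_j$ is determined before $B_j$, so (5) is an equality. The mean length of a round is at least $(1-p)(\theta-\sigma)\sim\Theta$. The renewal-reward theorem gives
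$$D=\frac{\kappa\sigma^2\,\overline{\mathbb E}\sum_{i=1}^n\phi(U_i)}{\overline{\mathbb E}X_n}\le(E_n+o(1))\frac{\kappa\sigma^2}{L^2\Theta}.\qquad∎$$

### F. Proof of Theorem 4

Here $\lambda\to0$ and $\lambda\sigma\to1$. After a delivery, let $y_1,\dots,y_{n-1}\ge1$ be the last inter-delivery times, oldest first. Their sum $S$ is the largest holding time. Under $\gamma_\vartheta$, the next inter-delivery time is $y_n=(\vartheta-S)_++G$.

*Stationary law.* The weights $(1-\lambda)^{(S-\vartheta)_+}$ are invariant, a discrete relative of the classical machine-repair formula. To check this, put $S'=y_2+\dots+y_n$. The weight flowing into $(y_2,\dots,y_n)$ is
$$\sum_{y_1\ge1,\ y_1+S'>\vartheta}\lambda(1-\lambda)^{y_1+S'-1-\vartheta}=(1-\lambda)^{(S'-\vartheta)_+}.$$
The weights are positive and summable. The state $(\vartheta+1,\dots,\vartheta+1)$ is accessible from everywhere and has a self-loop. So the chain is ergodic, and
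$$\Pr(S=s)\propto\binom{s-1}{n-2}(1-\lambda)^{(s-\vartheta)_+},\qquad D(\gamma_\vartheta)=\frac{n\,\mathbb E\,\Phi(\max(S,\vartheta))}{\mathbb E\max(S,\vartheta)+\mu}. \tag{16}$$
If $\lambda\vartheta\to\infty$, the normalizing sum is asymptotic to $\vartheta^{n-1}/(n-1)!$. Then, uniformly in $k\ge1$,
$$\Pr(S=\vartheta+k)\sim\frac{n-1}\vartheta\Big(1+\frac k\vartheta\Big)^{n-2}(1-\lambda)^k. \tag{17}$$

*The policy $\gamma_\theta$.* The denominator in (16) is asymptotic to $\Theta$. Lemma 2(b) and (17) give $D(\gamma_\theta)\le C\kappa\sigma^3/\Theta^2$. If $A=I$, then $\Phi(\theta+k)=\frac\kappa2k(k+O(1))$ and $\sum_k\frac12k^2(1-\lambda)^k\sim\sigma^3$. This gives the stated constant.

The vector $y/\Theta$ becomes uniform on $\{y\ge0:\sum_iy_i\le1\}$. This is the law of $n-1$ consecutive spacings of $n$ independent uniform points on the circle. By (17), the stationary mean of $|\xi_j|$ is bounded. The pathwise identity (11) now gives the limit law.

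*All thresholds.* Lemma 2(a) and convexity give $\Phi(s)\ge c\kappa\sigma|s-\theta|$ whenever $|s-\theta|\ge\sigma$. The law of $S$ increases with $\vartheta$ in likelihood ratio order. In particular, the denominator in (16) is at most $C\Theta$ for $\vartheta\le2\theta$. Put $\vartheta_0=\theta-\lceil\sigma\rceil$, and compare with (17) at $\vartheta_0$.

- If $\vartheta\le\vartheta_0$, then $\Pr(S\le\vartheta_0)\ge\frac12$, so $D\ge c\kappa\sigma^2/\Theta$.
- If $\vartheta_0<\vartheta\le2\theta$, then $\Pr(S\ge\theta+\sigma)\ge c/L$, so $D\ge c\kappa\sigma^3/\Theta^2$.
- If $\vartheta>2\theta$, then $\Phi(s)\ge c\kappa\sigma(s+\mu)$ for all $s\ge\vartheta$, so $D\ge c\kappa\sigma$.

Each bound is at least $c\kappa\sigma^3/\Theta^2$. The comparison with $D^\star$ follows from Theorem 1. ∎

### G. Proof of Proposition 1

Now $\sigma$ is constant. The bound $D(\gamma_\theta)\le C\kappa/\Theta^2$ in Appendix F used only Assumption 1 and $\lambda\theta\to\infty$.

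For the lower bound, take an oldest-first policy with $D\le C\kappa/\Theta^2$. The hypothesis and convexity give $\phi(u)\ge c|u|$. By (6), $\mathbb E\sum_j|U_j|\le CT/\Theta^2$, so (7) and (8) still hold.

Take $F=F_{1/4}$ from Appendix C. Choose $c'>0$ so that $\phi(u)+c'\partial_iF(y)u\ge0$ for all $u$, $y$ and $i$. In place of (9) we have
$$\phi(U_j)+c'LF(z^j)\ge c'LF(y).$$
The same expansion and summation give
$$\frac{L\Theta}T\,\mathbb E\sum_j\phi(U_j)\ge\frac{c'}2[\Delta F]-o(1).$$
Since $\Delta F\ge c$ on $\overline{\mathcal A}$, (8) and (6) yield $D\ge c\kappa/\Theta^2$. ∎
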